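# Voltage Collapse Below Capacity: Sharp Loading Limits for Switched DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a star DC network, loads that restore their power by adjusting their conductance cannot be driven from normal operation to voltage collapse while demand stays within capacity. Voltage collapse stabilizers are accordingly designed to curtail only beyond capacity. This paper determines how much of that principle survives in general resistive DC networks, with one source and nonnegative demands, whose configuration changes over time.

Suppose that demand is at most a fraction $\alpha$ of the loadability limit before and after each of $k$ switching events. We show that collapse is excluded for all networks and all load time constants if and only if $\alpha\le\alpha_k$. The thresholds come from a scalar recursion: $\alpha_1\approx0.682$, $\alpha_2\approx0.567$, and $\alpha_k$ decreases to $1/e$. The matching examples are long, strongly tapered feeders. For fixed $k$, they use widely separated time constants and events that switch many lines. The limit $1/e$ is sharp even with equal time constants, constant demands, and one line switched at a time.

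The same construction shows that a standard stress index certifies safety under arbitrary switching exactly up to $2/e$, although it certifies feasibility up to $1$. It also shows that a controller that serves every strictly feasible demand, and cannot foresee events, can be brought to collapse by one event that leaves the network arbitrarily lightly loaded.

## I. Introduction

Voltage collapse occurs when loads that are short of power raise their conductance, and thereby depress the voltage further [1]. It is usually prevented by keeping demand away from the loadability limit. For slowly changing conditions, this margin does not depend on the load dynamics [2]. For DC networks the static problem is well understood: there are explicit sufficient conditions for feasibility [3], as well as exact tests and descriptions of the stable solution [4], [5], [6].

Avraam, Rines, Sarker, Paganini and Mallada [7] proposed to give up the margin and stabilize the point of collapse instead. In a star network, they identify collapse with the loss of a Local Nash Equilibrium (LNE) in a game among the loads. Their controller, like the later one in [8], curtails flexible loads in equilibrium only when demand exceeds capacity. One of their motivations is robustness to unplanned events, and they leave general DC networks open.

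In a star, capacity remains the right threshold whatever events occur (Remark 1). For general networks, this leads to three questions:

- Can events cause collapse if every configuration visited is within capacity?
- What loading is safe against $k$ such events in every network?
- Can a stabilizer serve all feasible demand and still withstand an event?

We answer these questions for the load model of [7], with arbitrary time constants. The largest safe loading is an explicit number $\alpha_k$, and $\alpha_k\downarrow1/e$. Thus the loadability limit overstates the loading that is safe under switching by a worst-case factor of exactly $e$. The answer to the third question is no, even for a centralized controller that knows the current network and reacts instantly.

It is classical that a state can lie outside the region of attraction of a post-event equilibrium [1]. The closest work to ours is that of Liu and Vu [9] and Cui et al. [10]. They use monotonicity to certify box-shaped regions of attraction for tap changers in a given network, and we take the invariant box from them. Cavanagh, Belk and Turitsyn [11] give topology-independent guarantees for load switching in a model with capacitors, in terms of total load and line resistance. Desai, Valverde and Hug [12] study loadability under periodic forcing. To our knowledge, the worst-case gap between loadability and safety under switching has not been determined before. Our worst-case viewpoint is similar in spirit to adversarial queueing theory [13].

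Section II sets up the model. Section III proves that loading $\alpha_k$ is safe, and Section IV constructs networks that collapse above it. Section V derives the consequences for stabilization. Section VI gives numerical values and a two-load example, and Section VII concludes.

## II. Preliminaries

This section describes the network and the comparison tools that we need. Vector inequalities are componentwise.

### A. DC Power Network Model

Bus $0$ is a source with voltage $v_0=1$ per unit. Each bus $i\in N:=\{1,\dots,n\}$ has a load with demand $P_{0,i}\ge0$ and conductance $g_i\ge0$. The line conductances $y_{ij}=y_{ji}\ge0$ define a connected graph. We call the pair $(y,P_0)$ a *configuration*.

Write $(\mathcal Lx)_i:=\sum_{j=0}^ny_{ij}(x_j-x_i)$. Kirchhoff's laws read

$$(\mathcal Lv)_i=g_iv_i,\qquad i\in N,\tag{1}$$

and load $i$ consumes $P_i=v_i^2g_i$. We denote by $Y$ the graph Laplacian with the row and column of the source removed, and set $G=\operatorname{diag}(g)$.

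**Network Capacity:** We measure demand against the exact loadability limit.

**Definition 1 (Loading).** A configuration is *$\alpha$-loaded*, for $\alpha>0$, if there is a positive vector $\omega$ with $\omega_0=1$ and

$$\omega_i(\mathcal L\omega)_i\ge P_{0,i}/\alpha,\qquad i\in N.\tag{2}$$

A demand dominated by a feasible demand is feasible [6, Lemma 4.1]. Hence (2) says exactly that the power flow equations are solvable for $P_0/\alpha$.

**Dynamic Load Model:** Each inflexible load has a state $z_i\ge0$ and a time constant $T_i>0$, with

$$g_i=P_{0,i}z_i,\qquad T_i\dot z_i=1-v_i^2z_i.\tag{3}$$

For constant demand this is $T_i\dot g_i=P_{0,i}-P_i$, and $T_i=1$ gives the model of [7]. All loads are inflexible until Section V.

**Events:** An *event* replaces the configuration and leaves $z$ unchanged. Only finitely many events occur in any bounded time interval.

A *line event* changes only $y$. A *demand event* changes only $P_0$, so that $g_i$ scales with $P_{0,i}$, as in the multiplicative load recovery model [1]. Our guarantees allow both to change at once. All of our lower bounds hold with line events alone.

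**Definition 2 (Voltage Collapse).** Bus $i$ *collapses* if $v_i(t)\to0$ as $t\to\infty$. The collapse is *total* if every load bus collapses.

### B. Monotonicity

The next lemma is the invariant box argument of [9], [10], in our notation.

**Lemma 1 (Comparison).** Fix a configuration.

1. The solution of (1) satisfies $0<v\le1$ and is nonincreasing in $g$. If $w_0=1$ and $(\mathcal Lw)_i\ge g_iw_i$ on $N$, then $v\ge w$.
2. Suppose that $w>0$, $w_0=1$, and
$$(\mathcal Lw)_i\ge P_{0,i}\bar z_iw_i,\qquad \bar z_iw_i^2\ge1,\qquad i\in N.\tag{4}$$
Then the box $[0,\bar z]$ is forward invariant, and $v\ge w$ on it.

*Proof:* Equation (1) is $(Y+G)v=b$, with $b_i=y_{i0}$. The matrix $Y+G$ is a nonsingular M-matrix, so its inverse is nonnegative, and $v>0$ by connectedness. The hypothesis on $w$ reads $(Y+G)w\le b$, which gives $v\ge w$. Taking for $w$ the solution for a larger $g$ proves monotonicity. Since $g=0$ gives $v=1$, we also get $v\le1$.

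In part 2, it follows that $v\ge w$ on the box. Then $\dot z_i\le0$ when $z_i=\bar z_i$, and $\dot z_i>0$ when $z_i=0$. ∎

By Lemma 1, system (3) is cooperative. Its flow therefore preserves order, and a trajectory that starts with $\dot z\ge0$ or $\dot z\le0$ is monotone [14, Ch. 3].

**Power Flow Solutions:** Equilibria correspond to power flow solutions through $z_i=1/v_i^2$. The trajectory from $z=0$ is nondecreasing. If it is bounded, it converges to the least equilibrium $z^*$, the *high-voltage equilibrium*. In particular, every invariant box $[0,\bar z]$ contains $z^*$.

We call the start *normal* if $z(0)\le z^*$ for the initial configuration. This includes both steady operation and a cold start.

**Remark 1.** In the star of [7], all loads share one bus behind a line $g_l$. The voltage is $v=g_l/(g_l+\sum_ig_i)$ and the capacity is $g_l/4$. If demand is within capacity and all $z_i\le4$, then $v\ge1/2$. The same box $[0,4]^n$ is thus invariant in every feasible star, and no sequence of events among such stars leads from a normal start to collapse.

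## III. Safe Loading Under Switching

We now ask what replaces Remark 1 in general networks.

**Problem 1 (Safe Loading).** Given $k$, find the largest $\alpha$ with the following property. For every network and all time constants, no sequence of at most $k$ events among $\alpha$-loaded configurations leads from a normal start to the collapse of a bus.

### A. The Thresholds

Let $f_\alpha(s):=s-s\ln s-\alpha$ for $0<s\le1$, and $f_\alpha(s):=-\alpha$ for $s\le0$. Define

$$s_{-1}=1,\qquad s_j=f_\alpha(s_{j-1}),\quad j\ge0.\tag{5}$$

The map $f_\alpha$ is continuous and nondecreasing, and $s_0=1-\alpha$. Thus $s_j$ is nonincreasing in $j$. It is also continuous and strictly decreasing in $\alpha$, equal to $1$ at $\alpha=0$, and nonpositive at $\alpha=1$.

**Definition 3 (Thresholds).** The threshold $\alpha_k$ is the unique $\alpha\in(0,1]$ for which $s_k=0$.

For example, $\alpha_0=1$, and $\alpha_1=1-1/t$, where $t>1$ solves $t-\ln t=2$. If $0<\alpha\le\alpha_k$, then $s_j>0$ for all $j<k$, since otherwise $s_k=-\alpha$.

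**Proposition 1 (Limit of the Thresholds).** If $\alpha\le1/e$, then $s_j\ge1/e$ for all $j$. The thresholds are strictly decreasing, and

$$\alpha_k=\frac1e+\frac{2\pi^2+o(1)}{e\,k^2}\qquad\text{as }k\to\infty.$$

*Proof:* For $\alpha\le1/e$ we have $f_\alpha(1/e)\ge1/e$, which gives the first claim. For $\alpha>1/e$, each step of (5) from a positive value decreases $s$ by at least $\alpha-1/e$. Also, $s_{k+1}<0$ at $\alpha=\alpha_k$. Hence $\alpha_k\downarrow1/e$.

Let $\varepsilon=\alpha_k-1/e$. At $\alpha=\alpha_k$, the sequence moves from $1$ to $0$ in $k+1$ steps, of length

$$d(s)=\varepsilon+\tfrac1e+s\ln s=\varepsilon+\big(\tfrac e2+O(|s-\tfrac1e|)\big)\big(s-\tfrac1e\big)^2.$$

Fix a small $\delta>0$. The number of steps not contained in $|s-1/e|\le\delta$ is bounded independently of $k$. Inside this interval $|d'|=O(\delta)$, so each step contributes $1+O(\delta)$ to $\int ds/d(s)$. The integral over the interval is $(1+O(\delta)+o(1))\,\pi\sqrt{2/(e\varepsilon)}$. Letting $k\to\infty$ and then $\delta\to0$ gives $k\sqrt\varepsilon\to\pi\sqrt{2/e}$. ∎

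### B. The Effect of One Event

A load that has seen squared voltage $s$ may enter the next configuration with $z_i=1/s$. The following lemma bounds the damage. It builds an invariant box by applying a convex function to the vector $\omega$ in (2).

**Lemma 2 (One Event).** Consider an $\alpha$-loaded configuration, and let $s\in(0,1]$ satisfy $s':=f_\alpha(s)\ge0$. There is an invariant box $[0,\bar z]$, with all $\bar z_i\ge1/s$, on which $v_i^2>s'$ for all $i$.

If $s'>0$, then moreover $\bar z_i\le1/\min\{s,s'\}$, and every trajectory in the box converges to $z^*$.

*Proof:* Every vector satisfying (2) is at most $1$, by Lemma 1 with $g=0$. Their componentwise supremum also satisfies (2), because $(\mathcal L\omega)_i$ is nondecreasing in $\omega_j$ for $j\ne i$. Let $\omega$ be this greatest vector. For $\xi>0$, define

$$\phi(\xi):=\sqrt{h(s'+\alpha\xi^2)},\qquad h(x):=\begin{cases}x,&x\le s,\\ s\,e^{x/s-1},&x\ge s.\end{cases}$$

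Then $\phi(1)^2=h(s-s\ln s)=1$. The function $h$ is $C^1$, with $h(x)\ge x$ and $h'=\max\{1,h/s\}$. Therefore

$$\phi'(\xi)=\alpha\,\xi\,\phi(\xi)\max\{1/\phi(\xi)^2,\;1/s\}.$$

On its two pieces, $\phi$ equals $\sqrt{s'+\alpha\xi^2}$ and a positive multiple of $e^{\alpha\xi^2/(2s)}$. Both are convex, the first because $s'\ge0$. Since $\phi$ is $C^1$, it is convex.

Set $w_i=\phi(\omega_i)$ and $\bar z_i=\max\{1/w_i^2,1/s\}$. By convexity and (2),

$$(\mathcal Lw)_i\ge\phi'(\omega_i)(\mathcal L\omega)_i\ge\frac{\phi'(\omega_i)P_{0,i}}{\alpha\omega_i}=P_{0,i}\bar z_iw_i.$$

So (4) holds. The box is invariant, and on it $v_i^2\ge w_i^2\ge s'+\alpha\omega_i^2>s'$. The bounds on $\bar z$ follow.

Now let $s'>0$. The trajectory from $\bar z$ decreases to an equilibrium with voltage $v^\dagger\le v^*$, where $v^*$ is the voltage at $z^*$. The difference $\zeta=v^*-v^\dagger\ge0$ satisfies $\zeta_0=0$ and

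$$(\mathcal L\zeta)_i=-\frac{P_{0,i}\zeta_i}{v_i^*v_i^\dagger}.$$

Put $\omega'=\omega+\eta\zeta$. Since $v_i^*v_i^\dagger\ge s'+\alpha\omega_i^2$, we have $v_i^*v_i^\dagger\ge\alpha\omega_i\omega_i'$ for small $\eta>0$. Then

$$(\mathcal L\omega')_i\ge\frac{P_{0,i}}{\alpha\omega_i}-\frac{\eta P_{0,i}\zeta_i}{\alpha\omega_i\omega_i'}=\frac{P_{0,i}}{\alpha\omega_i'}.$$

Thus $\omega'$ satisfies (2), and the choice of $\omega$ forces $\zeta=0$. The trajectories from $0$ and from $\bar z$ both converge to $z^*$, and so does every trajectory between them. ∎

### C. A Guarantee for Every Network

Iterating Lemma 2 gives the first half of the solution to Problem 1.

**Theorem 1 (Safe Loading).** Suppose that all configurations are $\alpha$-loaded and that the start is normal. The following hold for all time constants.

1. If $\alpha\le\alpha_k$ and at most $k$ events occur, then all voltages stay bounded away from zero. While exactly $j$ events have occurred, $v_i^2>s_j$ for all $i$.
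2. If in addition $\alpha<\alpha_k$, then $z$ converges to the high-voltage equilibrium of the last configuration.
3. If $\alpha\le1/e$, then $v_i(t)\ge e^{-1/2}$ for all $i$ and $t$, for any finite or infinite sequence of events.

*Proof:* Apply Lemma 2 to the initial configuration with $s=1$. The resulting box contains $z^*$, and hence $z(0)$. So $v_i^2>s_0$ until the first event, and $z_i\le1/s_0$ if $s_0>0$.

Suppose that all $z_i\le1/s_{j-1}$ at event $j\le k$. Then the state lies in the box of Lemma 2 for the new configuration and $s=s_{j-1}$. Until the next event we have $v_i^2>s_j$, and $z_i\le1/s_j$ if $s_j>0$. Each box is compact, so parts 1 and 2 follow by induction. Part 3 follows from the same induction and Proposition 1. ∎

## IV. Voltage Collapse Below Capacity

We now show that the thresholds in Theorem 1 cannot be raised. One family of path networks suffices.

### A. A Tapered Feeder

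Consider the path $0,1,\dots,n$, and let $y_i$ be the conductance between buses $i-1$ and $i$. Fix $p\in(0,1)$ and a small $\lambda>0$. For $S\subseteq N$, we define a configuration $C_p(S)$ in two versions.

- *Line version:* $P_{0,i}=\lambda^i$ for all $i$. We set $y_i=\lambda^i/p$ for $i\in S$, and $y_i=1/\lambda$ otherwise.
- *Demand version:* $y_i=\lambda^i/p$ for all $i$. We set $P_{0,i}=\lambda^i$ for $i\in S$, and $P_{0,i}=0$ otherwise.

Changing $S$ is a line event in the first version and a demand event in the second. Let $p_i=p$ for $i\in S$, and $p_i=0$ otherwise. In both versions $P_{0,i}/y_i\ge p_i$, and as $\lambda\to0$,

$$P_{0,i}/y_i\to p_i,\qquad P_{0,j}/y_i\to0\quad(j>i).\tag{6}$$

**Lemma 3 (Loading of the Feeder).** Let $2p(m+\sqrt m)<\alpha$. For each $n$ and all sufficiently small $\lambda$, every $C_p(S)$ with $|S|\le m$ is $\alpha$-loaded.

*Proof:* Take $u_n>0$ with $u_n^2=p\sqrt m$, and define

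$$u_{i-1}=u_i+\sum_{j\ge i}\frac{P_{0,j}}{y_iu_j}.$$

Then $u_i(\mathcal Lu)_i=P_{0,i}$, so $\omega=u/u_0$ satisfies (2) whenever $u_0^2\le\alpha$.

By (6), the recursion tends to $u_{i-1}=u_i+p_i/u_i$ as $\lambda\to0$. In this limit, each $i\in S$ increases $u^2$ by $2p+p^2/u_i^2\le2p+p/\sqrt m$, and the other indices leave it unchanged. Hence $\lim u_0^2\le2p(m+\sqrt m)<\alpha$. There are finitely many sets $S$, so one $\lambda$ works for all. ∎

Line $i$ carries at least the current $g_iv_i$. It follows that

$$v_i\le\frac{v_{i-1}}{1+g_i/y_i}\le\frac{v_{i-1}}{1+p_iz_i}.\tag{7}$$

**Lemma 4 (Point of No Return).** If $C_p(S)$ is held fixed, $n\in S$, and $z_n>1/p^2$, then bus $n$ collapses. In the line version with $n\lambda^2<p^2$, a sufficiently late switch to $C_p(\{1\})$ makes the collapse total.

*Proof:* By (7), $P_n\le y_n^2/g_n$. Once $g_n>y_n^2/P_{0,n}$, the conductance $g_n$ therefore grows at a rate bounded away from zero, and $v_n\to0$. For $n\in S$, this condition is $z_n>1/p^2$.

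In the line version, $y_n\le1/\lambda$ for every $S$. Wait until $g_n>1/(\lambda^2P_{0,n})$, so that $v_n\to0$ regardless of later changes of $S$.

In $C_p(\{1\})$, no line carries more current than $y_1=\lambda/p$. Thus $v_1\le v_n+n\lambda^2/p$ and $P_1\le y_1v_1$, which gives

$$\limsup_{t\to\infty}P_1\le n\lambda^3/p^2<\lambda=P_{0,1}.$$

Hence $g_1\to\infty$, and $v_i\le v_1\to0$ for all $i\in N$. ∎

The next lemma says that a load in $S$ that is given time to adapt lowers the squared voltage by about $2p$.

**Lemma 5 (Adaptation).** In $C_p(S)$, suppose that $v_{i-1}^2\le\sigma$ on $[t_1,t_2]$, and let $\sigma'>\max\{\sigma-2p_i,0\}$. Then $z_i\ge1/\sigma'$ and $v_i^2\le\sigma'$ on $[t_1+cT_i,\,t_2]$, where $c$ depends only on $\sigma$, $\sigma'$ and $p_i$.

*Proof:* By (7), $v_i^2\le\sigma/(1+2p_iz_i)$. Whenever $z_i\le1/\sigma'$, this yields

$$T_i\dot z_i\ge1-\frac{\sigma}{\sigma'+2p_i}>0.$$

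So $z_i$ reaches $1/\sigma'$ within a time $cT_i$ and does not fall below it again. From then on, $v_i^2\le\sigma\sigma'/(\sigma'+2p_i)<\sigma'$. ∎

### B. Collapse After $k$ Events

The construction follows the two terms of $f_\alpha$. Each load in $S$ uses about $2p$ of the allowed loading. Slow loads that still have $z_i=1/s$ bring the squared voltage down to $s$ using a total of only $-s\ln s$. Fast loads behind them use the remainder, $\alpha+s\ln s$, to lower it to $f_\alpha(s)$.

**Theorem 2 (Sharpness of $\alpha_k$).** Let $k\ge1$ and $\alpha_k<\alpha\le1$. There are a path network, time constants taking $k+1$ values, and $k$ line events such that every configuration is $\alpha$-loaded and the last bus collapses from every initial state. One further line event, also to an $\alpha$-loaded configuration, makes the collapse total.

The collapse of the last bus can also be produced by $k$ demand events on a fixed path.

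*Proof:* We first choose the parameters. Let $s_{-1},\dots,s_k$ be the sequence (5) for $\alpha_k$, so that $s_k=0$ and the earlier terms are positive. For $0\le j\le k$, put $a_j=-s_{j-1}\ln s_{j-1}\in[0,1/e]$. Then $s_j=s_{j-1}+a_j-\alpha_k$.

Fix $\beta\in(\alpha_k,\alpha)$. For an integer $m$, set

$$p=\frac{\beta}{2m},\qquad m_j=\Big\lfloor\frac{a_j}{2p}\Big\rfloor<m,\qquad\sigma_j=\Big(1+\frac{(1-1/m)\,p}{s_{j-1}}\Big)^{-2m_j}.$$

As $m\to\infty$, we have $\sigma_j\to e^{-a_j/s_{j-1}}=s_{j-1}$ and $2p(m-m_j)\to\beta-a_j$. Since $\alpha_k<\beta<\alpha$, we can fix $m$ so that $2p(m+\sqrt m)<\alpha$ and

$$\sigma_j-2p(m-m_j)<s_j,\qquad0\le j\le k.\tag{8}$$

Take $n=(k+1)m$, and choose $\lambda$ as in Lemmas 3 and 4. Split $N$ into consecutive blocks $B_0,\dots,B_k$ of size $m$, starting at the source.

Let $0<\varepsilon\le1/m$. The first $m_j$ loads of $B_j$ are *slow*, with $T_i=\varepsilon^{2j}$. The others are *fast*, with $T_i=\varepsilon^{2j+2}$. Since $m_0=0$, there are $k+1$ distinct values. In phase $j=0,\dots,k$, we hold $C_p(B_j)$ for a time $\varepsilon^{2j+1}$. The last configuration is then kept.

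Put $r_j=s_j$ for $j<k$, and $r_k=p^2/2$. We claim that, for small $\varepsilon$, phase $j$ ends with $z_i\ge1/r_j$ for the last load of $B_j$ and for all loads beyond it.

By induction, the slow loads of $B_j$ begin phase $j$ with $z_i\ge1/s_{j-1}$. For $j=0$ there are no such loads. Since $T_i\dot z_i\ge-z_i$, their states stay above $e^{-\varepsilon}/s_{j-1}\ge(1-1/m)/s_{j-1}$ during the phase. By (7), the squared voltage at the bus just before the first fast load of $B_j$ stays at most $\sigma_j$.

Every load after that bus has $T_i\le\varepsilon^{2j+2}$. Apply Lemma 5 to these loads in order, each time with $\sigma'=\max\{\sigma-2p_i,0\}+\eta$. At the last load of $B_j$ and beyond, the resulting value of $\sigma'$ is at most

$$\max\{\sigma_j-2p(m-m_j),0\}+n\eta.$$

By (8), this is less than $r_j$ for a small $\eta>0$ independent of $\varepsilon$. The total waiting time is $O(\varepsilon^{2j+2})$, which is shorter than the phase when $\varepsilon$ is small. This proves the claim.

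At the end of phase $k$ we have $z_n\ge2/p^2$ and $n\in B_k$, so Lemma 4 applies. The argument up to the collapse of bus $n$ is the same in both versions of the feeder. ∎

Theorems 1 and 2 together show that $\alpha_k$ is the solution of Problem 1.

**Remark 2.** In the game of [7], the utility of load $i$ has derivative $P_{0,i}-P_i$ with respect to $g_i$. Consider the line version with $\alpha<1$. In each configuration, the high-voltage equilibrium has $Y-G$ positive definite [6], and therefore

$$\frac{\partial P_i}{\partial g_i}=v_i^2\big(1-2g_i[(Y+G)^{-1}]_{ii}\big)>0.$$

This equilibrium is thus a strict LNE. The network collapses from normal operation although an LNE exists at every instant.

### C. Collapse with Equal Time Constants

We now return to the exact load model of [7]. If the number of events is unrestricted, frequent switching can take the place of separated time constants.

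**Theorem 3 (Sharpness of $1/e$).** Let $1/e<\alpha\le1$ and $T_i=1$ for all $i$. There are a path network with constant demands and finitely many events, each changing one line conductance, such that every configuration is $\alpha$-loaded and a normal start leads to total collapse.

The collapse of the last bus can also be produced by demand events on a fixed path of identical lines.

*Proof:* Fix $\beta\in(1/e,\alpha)$ and let $p=\beta/(2m)$. Choose $m$ large and $\delta>0$ small, so that $2p(m+\sqrt m)<\alpha$ and

$$q:=\frac{e^{\delta-1}}{p(2m-1)}<1.$$

The function $x(1+px)^{-2m}$ is largest at $x=1/(p(2m-1))$, where its value is at most $1/(ep(2m-1))$. Hence

$$Z\,(1+pZe^{-\delta})^{-2m}\le q\qquad\text{for all }Z\ge0.\tag{9}$$

Put $\kappa=(1-q)(1-e^{-\delta})$ and choose an integer $K$ with $K\kappa>1/p^2$. Take consecutive blocks $B_0,\dots,B_K$ of size $m$, and $\lambda$ as in Lemmas 3 and 4. In phase $j<K$, hold $C_p(B_j)$ for a time $\delta$.

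Suppose that all loads in $B_j,\dots,B_K$ begin phase $j$ with $z_i\ge Z$. Since $\dot z_i\ge-z_i$, the loads in $B_j$ keep $z_i\ge Ze^{-\delta}$ during the phase. By (7), every load beyond $B_j$ then has

$$v_i^2\le\sigma:=(1+pZe^{-\delta})^{-2m}\le1.$$

Using (9), such a load satisfies $\dot z_i\ge1-q-\sigma(z_i-Z)$. It ends the phase with

$$z_i\ge Z+(1-q)\int_0^\delta e^{-\sigma t}\,dt\ge Z+\kappa.$$

Starting from $Z=0$, we reach $z_n>1/p^2$ after $K$ phases. We then switch to $C_p(B_K)$ and apply Lemma 4.

To change one line at a time, pass from one set $S$ to the next by removing the old elements one by one and then adding the new ones. All intermediate sets have at most $m$ elements, so Lemma 3 covers them. If they are held briefly enough, the strict inequality $z_n>1/p^2$ persists by continuous dependence. The final passage to $\{1\}$ is covered by the proof of Lemma 4.

In the demand version, take $1/\lambda$ to be an integer. Line $i$ can then be replaced by $\lambda^{-i}$ lines of conductance $1/p$ in series, with zero demand at the new buses. ∎

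With equal time constants, even one line trip can cause collapse below capacity. We do not claim that the next constant is sharp.

**Proposition 2 (One Line Trip).** Let $8/9<\alpha\le1$ and $T_i=1$ for all $i$. There is an $\alpha$-loaded network, operating at its high-voltage equilibrium, in which opening one line leaves an $\alpha$-loaded network and collapses a bus.

*Proof:* Fix $\beta\in(8/9,\alpha)$ and $p=\beta/(2m)$, with $m$ large. Take the line version of $C_p(\{1,\dots,m\})$ with $n=m+1$. Add a line of conductance $y'=4P_{0,n}/\beta$ from the source to bus $n$. This preserves (2), since $\omega\le1$.

The event opens the line between $m$ and $n$. It leaves a feeder covered by Lemma 3, and a separate $\beta$-loaded line.

Before the event, the added line carries a current of at most $y'=O(\lambda^{m+1})$. At equilibrium, $y_i(v_{i-1}-v_i)\ge P_{0,i}/v_i-y'$ for $i\le m$, and so

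$$v_{i-1}^2-v_i^2\ge2v_i(v_{i-1}-v_i)\ge2p-O(\lambda).$$

Also $v_n\le v_m+\lambda y'$. For small $\lambda$, we obtain $v_n^2\le1-\beta+O(\lambda)<1/9$, that is, $z_n>9$.

After the event, $\dot z_n=1-z_n/(1+\beta z_n/4)^2$. This is positive and increasing for $z_n\ge9$, so $z_n\to\infty$ and $v_n\to0$. ∎

### D. A Sharp Stress Certificate

In our setting, the stress index of Simpson-Porco, Dörfler and Bullo is $\Delta:=4\|Y^{-1}P_0\|_\infty$. They show that $\Delta<1$ guarantees a stable power flow solution [3]. We can now identify the corresponding constant under switching.

**Theorem 4 (Stress Under Switching).** If every configuration has $\Delta\le2/e$ and the start is normal, then $v_i(t)\ge e^{-1/2}$ for all $i$ and $t$. This holds for any events and any time constants. No constant larger than $2/e$ excludes collapse, even when all $T_i=1$.

*Proof:* Let $\psi=Y^{-1}P_0$ and $\psi_0=0$, so that $(\mathcal L\psi)_i=-P_{0,i}$. Set $w_i=\exp(-e\psi_i)$. Convexity gives $(\mathcal Lw)_i\ge eP_{0,i}w_i$, and $\psi_i\le1/(2e)$ gives $w_i^2\ge1/e$. By Lemma 1, the box $[0,e]^n$ is invariant in every configuration, and $v_i\ge e^{-1/2}$ on it. This box contains every normal start.

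For the configurations in Theorem 3, (6) gives

$$\Delta=4\sum_i\sum_{j\ge i}\frac{P_{0,j}}{y_i}\to4p|S|\le2\beta\qquad\text{as }\lambda\to0.$$

Since $\beta$ can be arbitrarily close to $1/e$, the constant is sharp. ∎

## V. Limits of Voltage Collapse Stabilization

We now let a controller choose the conductances $g_i(t)\ge0$ of a set of flexible loads. It may know the current configuration and every state, and it may act instantly. It does not know future events.

We say that the controller *serves* a configuration if $P_i(t)\to P_{0,i}$ for all flexible loads when that configuration is held fixed. The load satisfaction requirement of [7] asks for an asymptotically stable equilibrium with this property whenever demand is strictly feasible.

**Theorem 5 (Cost of Load Satisfaction).** Let $0<\alpha<1$ and

$$(1-\alpha)\big(1-\ln(1-\alpha)\big)<\gamma\le1.\tag{10}$$

There is a path network with constant demands, at most two time constants among its inflexible loads, and two configurations with these properties.

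1. The first configuration is $\alpha$-loaded, and its inflexible demand alone is $\gamma$-loaded.
2. The second configuration is $\gamma$-loaded.
3. If a controller serves the first configuration, then a sufficiently late switch to the second collapses a bus, whatever the controller does afterwards.

If $\gamma>4\sqrt{1-\alpha}$, one inflexible load suffices.

*Proof:* Choose $\beta<\alpha$, $s\in(1-\beta,1)$ and $\gamma'$ such that $s-s\ln s<\gamma'<\gamma$. Use the line version with two blocks of size $m$, where $B_0$ is flexible and $B_1$ is inflexible. The two configurations are $C_{\beta/(2m)}(B_0)$ and $C_{\gamma'/(2m)}(B_1)$.

For large $m$ and small $\lambda$, they are $\alpha$-loaded and $\gamma$-loaded by Lemma 3. If the demands in $B_0$ are deleted from the first configuration, all ratios in (6) tend to zero. The recursion in Lemma 3 then gives $u_0\to u_n$, and we may start it with $u_n^2<\gamma$. This proves properties 1 and 2.

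On a path, $v_{i-1}^2-v_i^2\ge2v_i(v_{i-1}-v_i)\ge2P_i/y_i$. If the controller serves the first configuration, summing over $B_0$ gives $\limsup v_m^2\le1-\beta<s$. Consequently, $z_i\ge1/s$ on $B_1$ at all sufficiently late times. Switch at such a time.

Now repeat the last phase in the proof of Theorem 2, with $s$ in place of $s_{k-1}$ and $\gamma'$ in place of $\beta$. For large $m$, (8) holds with right side zero, since $s-s\ln s<\gamma'$. That argument uses only (3) and (7) on $B_1$, together with $v_m\le1$. These hold for all nonnegative flexible conductances, so bus $n$ collapses.

If $\gamma>4\sqrt{1-\alpha}$, choose instead $p<\gamma/4$, $\beta<\alpha$ and $s$ with $1-\beta<s<p^2$, and let $B_1=\{n\}$. The configuration $C_p(\{n\})$ is $\gamma$-loaded, by Lemma 3 with $m=1$. At the switch $z_n>1/p^2$, and Lemma 4 applies. ∎

The left side of (10) tends to zero as $\alpha\to1$, and so does $4\sqrt{1-\alpha}$. A controller that serves every strictly feasible demand can therefore guarantee no positive safe loading after an event, even with a single inflexible load.

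**Remark 3.** The bound (10) is sharp for one event. At the high-voltage equilibrium of an $\alpha$-loaded configuration, $z_i\le1/(1-\alpha)$. Suppose that the controller disconnects all flexible loads at the event, and that the remaining demand is $\gamma$-loaded. Lemma 2 excludes collapse whenever $f_\gamma(1-\alpha)\ge0$, which is exactly when the first inequality in (10) fails.

## VI. Numerical Illustrations

The following values can be checked by direct substitution.

**Case 1 (Thresholds):** Solving $s_k=0$ in (5) gives, to three decimals:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_k$ | 1 | 0.682 | 0.567 | 0.508 | 0.473 | 0.450 | 0.368 |

The first event accounts for about half of the total loss. For the star, every entry would be $1$.

**Case 2 (Two loads, $T_1=T_2=1$):** Take the path with $y_1=90$, $y_2=9$ and $P_0=(18.4,\,0.96)$. It has the power flow solution $v=(2/3,\,2/5)$, with $g=(41.4,\,6)$. The matrix

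$$Y-G=\begin{pmatrix}57.6&-9\\-9&3\end{pmatrix}$$

is positive definite, so this is the stable high-voltage solution [6].

Now move load 2 to its own line from the source, with conductance $3.9$. The two lines have capacities $22.5$ and $0.975$, so both demands remain strictly feasible. However, load 2 receives only $6(3.9/9.9)^2\approx0.931<0.96$. Since $g_2>3.9$, it receives less as $g_2$ grows, and bus 2 collapses.

## VII. Conclusions

We have determined how far the link between capacity and collapse extends from the star to general single-source DC networks under switching. Over all networks and time constants, the largest loading that is safe against $k$ events is $\alpha_k$. Against arbitrarily many events it is $1/e$, also for equal time constants. Any extension of voltage collapse stabilization to these networks must either hold a margin or restrict the events it withstands.

Our extremal feeders have demands of very different sizes, so better constants may hold for restricted classes of networks. We have not determined the threshold for a fixed number of events when all time constants are equal. For a single line trip, Theorem 1 and Proposition 2 place it between $\alpha_1$ and $8/9$. The corresponding limits for AC networks, where the dynamics need not be monotone, are also left open.
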